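# STRONG KY FAN INEQUALITIES FOR SET-VALUED MAPPINGS: RIGIDITY AND THE CRITICAL HÖLDER EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual hypothesis for a strong Ky Fan inequality, in the order of a cone $S$, is proper $S$-quasiconcavity. For continuous compact-valued mappings into a normed space, we show that this hypothesis is necessary if the inequality is to survive affine substitutions. Our main theorem describes all such properly $S$-quasiconcave mappings that have separable range and are either $1/2$-Hölder on triangles or $S$-concave. They are increasing functions on the tree of sublevel components of a single real quasiconcave function. In particular, their values are totally ordered near every interior point that is not an ideal maximizer. The exponent $1/2$ is sharp: for all $\alpha<1/2$ and $m\ge2$ we construct a locally $\alpha$-Hölder, properly $\mathbb R^m_+$-quasiconcave mapping of $\mathbb R^m$ into itself whose range has nonempty interior.

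**Key Words and Phrases:** Ky Fan minimax inequality, set-valued mapping, proper quasiconcavity, nonlinear scalarization, Hölder continuity, rigidity.

**2020 Mathematics Subject Classification:** 49J35, 49J53, 90C29, 90C47, 26B25.

## 1. Introduction

The minimax inequality of Ky Fan [5] is a basic existence principle for equilibria, variational inequalities and fixed points. For a continuous real function $G$ on $K\times K$, with $K$ compact and convex and $G(x,\cdot)$ quasiconcave, it provides a point $\bar x$ such that no value $G(\bar x,y)$ exceeds the maximum of $G$ on the diagonal. If the values are vectors or sets, ordered by a cone $S$, the literal counterpart of this conclusion is the *strong Ky Fan inequality*

$$\exists\,\bar x\in K:\qquad \bigcup_{y\in K}G(\bar x,y)\subset\bigcup_{x\in K}G(x,x)-S. \tag{1}$$

Minimax theorems for vector-valued functions were developed by Ferro [6, 7], Nieuwenhuis [14] and Tanaka [16], and Chen [4] proved a vector form of Fan's inequality. Ferro introduced proper quasiconvexity for this purpose. It became a standard hypothesis for the strong equilibrium problem of Ansari et al. [1]. Fu [8] used it for quasi-equilibrium problems, and Gong [9, 10] used it to obtain strong saddle points and a strong minimax theorem.

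For set-valued mappings, Li et al. [11, 12] established minimax inequalities by separation and by nonlinear scalarization. Patriche [15] weakened the continuity assumptions. Zhang and Li [19] obtained several Ky Fan inequalities, some under $S$-quasiconcavity and others under proper $S$-quasiconcavity. Their conclusions are weak order relations, or compare particular points, or require an additional domination condition.

These results leave open which mappings the strong inequality actually covers, and whether they include mappings with independent criteria. For continuous compact-valued mappings into a normed space, we obtain the following answers.

(A) A mapping satisfies (1) under all affine substitutions if and only if it is properly $S$-quasiconcave (Theorem 3.3).

(B) Suppose that the mapping has separable range and is $1/2$-Hölder on triangles or $S$-concave. Then it is properly $S$-quasiconcave if and only if it is increasing on the tree of sublevel components of a continuous real quasiconcave function (Theorem 4.2). Near an interior point that is not an ideal maximizer, it is then an increasing function of one real number.

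(C) For every Hölder exponent below $1/2$, statement (B) fails, and any finite number of criteria can be independent (Theorem 5.1).

Statement (A) is elementary, and (B) and (C) are the main results. In (B) there is no restriction on the dimensions, and the cone may have empty interior. It also follows that $1/2$ is the exact exponent at which a strictly quasiconcave function on $\mathbb R^n$, $n\ge2$, is determined within its Hölder class, up to an increasing transformation, by its maximizers on segments.

The closest earlier ideas lie outside minimax theory. Mas-Colell [13] showed that demand determines a convex preference under a Lipschitz-type condition, but not in general. Wenger and Young [17] gave conditions under which a Lipschitz map factors through a tree. Züst [20] did so for Hölder maps into the plane with exponent greater than $1/2$. Our argument does not use these theorems. It works with the curvature of convex level curves, and it reaches the endpoint $1/2$ through a one-sided density lemma in the spirit of Besicovitch [3]. The construction in (C), like Whitney's example [18], uses a function that varies on its critical set.

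Section 2 contains the notation and auxiliary lemmas. Section 3 relates the strong inequality to proper quasiconcavity. The rigidity theorem is proved in Section 4, and its sharpness in Section 5.

## 2. Preliminaries

Let $X$ be a real Hausdorff topological vector space and $X_0\subset X$ a nonempty convex set. Let $V$ be a real normed space and $S\subset V$ a pointed closed convex cone. All set-valued mappings have nonempty compact values. For such mappings, continuity (upper and lower semicontinuity) is the same as continuity in the Hausdorff distance $d_H$, and continuous images of compact sets are compact; see [2]. We write $F(X_0)=\bigcup_{x\in X_0}F(x)$.

For nonempty compact sets $A,B\subset V$, put

$$A\preceq B\iff A\subset B-S,\qquad\qquad A\sim B\iff A\preceq B\ \text{ and }\ B\preceq A.$$

The relation $\preceq$ is reflexive and transitive. On singletons it is the order induced by $S$.

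**Definition 2.1.** Let $F:X_0\to2^V$.

(i) $F$ is *properly $S$-quasiconcave* [12, 19] if, whenever $x_1,x_2\in X_0$ and $x\in[x_1,x_2]$,
$$F(x_1)\preceq F(x)\quad\text{or}\quad F(x_2)\preceq F(x).$$

(ii) $F$ is *$S$-concave* if $lF(x_1)+(1-l)F(x_2)\preceq F(lx_1+(1-l)x_2)$ for all $x_1,x_2\in X_0$ and $l\in[0,1]$.

(iii) A point $\bar x\in X_0$ is an *ideal maximizer* of $F$ if $F(x)\preceq F(\bar x)$ for all $x\in X_0$.

(iv) $F$ is *$\alpha$-Hölder on triangles* if, for all $x_1,x_2,x_3\in X_0$, the mapping $l\mapsto F(l_1x_1+l_2x_2+l_3x_3)$ is locally $\alpha$-Hölder for $d_H$ on $\{l:\ l_i>0,\ l_1+l_2+l_3=1\}$.

If $X$ is normed, every locally $\alpha$-Hölder mapping with $\alpha\ge1/2$ is $1/2$-Hölder on triangles.

**Definition 2.2.** Let $w:X_0\to\mathbb R$ be continuous. We write $x\le_w y$ if $x$ belongs to the connected component of $y$ in the set $\{z\in X_0:\ w(z)\le w(y)\}$.

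A component of a sublevel set is contained in a component of each larger sublevel set. Hence $\le_w$ is reflexive and transitive, and

$$z\le_w x,\quad z\le_w y,\quad w(x)\le w(y)\quad\Longrightarrow\quad x\le_w y. \tag{2}$$

Any two points have an upper bound, namely a maximizer of $w$ on the segment joining them. After equivalent points are identified, $(X_0,\le_w)$ is therefore a tree: the elements above any given element form a chain, which $w$ embeds in $\mathbb R$. We call it the *tree of sublevel components* of $w$.

We often use the following reformulation of quasiconcavity of a real function $w$:

$$x\in[x_1,x_2]\quad\Longrightarrow\quad x\text{ maximizes }w\text{ on }[x_1,x]\text{ or on }[x,x_2]. \tag{3}$$

We scalarize by distance functions. Let $Z\subset V$ be nonempty and separable, and let $(a_k)_{k\ge1}$ be dense in $Z$. For a nonempty compact set $A\subset Z$, put

$$\chi_k(A)=2^{-k}\big(\operatorname{dist}(a_k,-S)-\operatorname{dist}(a_k,A-S)\big),\qquad \chi(A)=\sum_{k\ge1}\chi_k(A).$$

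**Lemma 2.3.** Let $A,B\subset Z$ be nonempty and compact.

(i) $|\chi_k(A)-\chi_k(B)|\le2^{-k}d_H(A,B)$ and $|\chi(A)-\chi(B)|\le d_H(A,B)$.

(ii) $A\preceq B$ if and only if $\chi_k(A)\le\chi_k(B)$ for all $k$. In particular, $\preceq$ is preserved under limits.

(iii) If $A\preceq B$, then $0\le\chi_k(B)-\chi_k(A)\le\chi(B)-\chi(A)$. If in addition $\chi(B)\le\chi(A)$, then $A\sim B$.

(iv) If $F$ is $S$-concave and $F(X_0)\subset Z$, then $\chi\circ F$ is concave.

*Proof.* For all nonempty compact $A,B\subset V$ and $a\in V$,
$$|\operatorname{dist}(a,A-S)-\operatorname{dist}(a,B-S)|\le d_H(A,B).$$
Taking $B=\{0\}$ shows that the series converges, and (i) follows.

If $A\preceq B$, then $A-S\subset B-S$, so $\chi_k(A)\le\chi_k(B)$ for all $k$. Conversely, these inequalities and the density of $(a_k)$ give $\operatorname{dist}(a,B-S)\le\operatorname{dist}(a,A-S)=0$ for $a\in A$. Since $B-S$ is closed, (ii) holds. Part (iii) follows from (ii).

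If $F$ is $S$-concave, the mapping $x\mapsto F(x)-S$ has convex graph. Thus $\operatorname{dist}(a_k,F(\cdot)-S)$ is convex, which proves (iv). □

**Lemma 2.4.** Let $F:X_0\to2^V$ be continuous and properly $S$-quasiconcave, with $F(X_0)\subset Z$. Then $w=\chi\circ F$ is continuous and quasiconcave. If $y$ maximizes $w$ on $[x,y]$, then $F(x)\preceq F(y)$. In particular, every maximizer of $w$ on $X_0$ is an ideal maximizer of $F$.

*Proof.* The first assertion follows from Lemma 2.3.

The set $\{z\in[x,y]:F(x)\preceq F(z)\}$ is closed and contains $x$. Let $z$ be its point closest to $y$ along the segment. If $z=y$, we are done. Otherwise, proper $S$-quasiconcavity gives $F(y)\preceq F(z')$ for every $z'\in(z,y]$, and hence $F(y)\preceq F(z)$. Since $w(z)\le w(y)$, Lemma 2.3 (iii) yields $F(z)\sim F(y)$. Thus $F(x)\preceq F(y)$. □

The next lemma is a one-sided density statement of Besicovitch type. We give a direct proof.

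**Lemma 2.5.** Let $W:[a,b]\to\mathbb R$ be nondecreasing and $1/2$-Hölder, and let

$$E=\Big\{s\in(a,b]:\ \liminf_{\delta\downarrow0}\frac{W(s)-W(s-\delta)}{\sqrt\delta}>0\Big\}.$$

Then $W(E)$ has Lebesgue measure zero.

*Proof.* Let $L$ be the Hölder constant, and write $|\cdot|$ for Lebesgue measure. The set $E$ is the union of the compact sets

$$E_n=\{s\in[a+1/n,b]:\ W(s)-W(s-\delta)\ge\sqrt\delta/n\ \text{ for all }0<\delta\le1/n\}.$$

Since $W$ has a finite derivative almost everywhere, $|E_n|=0$. We show that $|W(E_n)|=0$, and may assume that $E_n$ is infinite.

Let $(a_i,b_i)$, $i\ge1$, be the bounded components of $\mathbb R\setminus E_n$, and put $d_i=W(b_i)-W(a_i)$. Then $\sum d_i<\infty$. Take $N$ so large that $b_i-a_i\le1/n$ for $i>N$. As $b_i\in E_n$, we have $\sqrt{b_i-a_i}\le nd_i$ for $i>N$.

Remove the first $N$ components from $[\min E_n,\max E_n]$. There remain finitely many disjoint closed intervals $J$, possibly degenerate, which cover $E_n$. Because $|E_n|=0$, the length of each $J$ is the sum of the lengths of the components it contains. Hence

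$$|W(J)|\le L\sqrt{|J|}\le L\sum_{(a_i,b_i)\subset J}\sqrt{b_i-a_i}\le Ln\sum_{(a_i,b_i)\subset J}d_i .$$

Summing over $J$ gives $|W(E_n)|\le Ln\sum_{i>N}d_i$. Now let $N\to\infty$. □

**Theorem 2.6.** [5] Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:K\times K\to\mathbb R$ be continuous, quasiconcave in its second variable, and zero on the diagonal. Then there is $\bar x\in K$ such that $\varphi(\bar x,y)\le0$ for all $y\in K$.

## 3. The strong Ky Fan inequality for set-valued mappings

The first result is of a known type; compare [8, 9]. We include its short proof.

**Theorem 3.1.** Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Assume that

(i) $G:K\times K\to2^V$ is continuous;

(ii) $G(x,\cdot)$ is properly $S$-quasiconcave for every $x\in K$.

Then there is $\bar x\in K$ such that $G(\bar x,y)\preceq G(\bar x,\bar x)$ for all $y\in K$. In particular, (1) holds.

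*Proof.* Define $\chi$ using the compact set $Z=G(K\times K)$. Theorem 2.6, applied to $\varphi(x,y)=\chi(G(x,y))-\chi(G(x,x))$, gives a point $\bar x$ that maximizes $\chi(G(\bar x,\cdot))$. By Lemma 2.4 it is an ideal maximizer of $G(\bar x,\cdot)$. □

**Definition 3.2.** A continuous mapping $F:X_0\to2^V$ has the *strong Ky Fan property* if (1) holds for $G=F\circ\gamma$ whenever $K$ is as in Theorem 3.1 and $\gamma:K\times K\to X_0$ is continuous and affine in its second variable.

**Theorem 3.3.** A continuous mapping $F:X_0\to2^V$ has the strong Ky Fan property if and only if it is properly $S$-quasiconcave. It suffices to test the property on $K=[0,1]$.

*Proof.* Proper $S$-quasiconcavity is preserved by affine substitutions, so sufficiency follows from Theorem 3.1.

For necessity, let $x_0,x_1\in X_0$, put $x_t=(1-t)x_0+tx_1$, and fix $l\in(0,1)$. For $s,t\in[0,1]$, define

$$\kappa(s)=\Big(\max\Big\{\frac sl,\frac{1-s}{1-l}\Big\}\Big)^{-1},\qquad \gamma(s,t)=x_{\,l+\kappa(s)(t-s)} .$$

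For each $s$ we have $l-\kappa(s)s\ge0$ and $l+\kappa(s)(1-s)\le1$, and at least one of these is an equality. Thus $\gamma$ takes its values in $[x_0,x_1]$, and for each $s$ either $\gamma(s,0)=x_0$ or $\gamma(s,1)=x_1$. Moreover, $\gamma(s,s)=x_l$. Therefore (1) for $F\circ\gamma$ gives $F(x_0)\preceq F(x_l)$ or $F(x_1)\preceq F(x_l)$. □

**Remark 3.4.** The usual generalized concavity conditions are preserved by affine substitutions. By Theorem 3.3, any such condition on $G(x,\cdot)$ that guarantees (1) for all continuous $G$ must imply proper $S$-quasiconcavity.

## 4. Rigidity of properly quasiconcave set-valued mappings

Lemma 2.4 compares values along a segment. We now compare them along a curved level set.

**Lemma 4.1.** Let $F$ and $w=\chi\circ F$ be as in Lemma 2.4, and assume that $w$ is $1/2$-Hölder on triangles. Let $p,q,o\in X_0$, $p'\in[p,o]$ and $q'\in[q,o]$ satisfy

$$\max_{[p,q]}w<w(p')=w(q')<w(o).$$

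Then $F(p')\sim F(q')$.

*Proof.* **Step 1. Coordinates.** On $D=[0,1]\times[1,\infty)$ define

$$P(t,s)=o+\frac1s\big((1-t)p+tq-o\big),\qquad W=w\circ P.$$

Since $s(P(t,s)-o)$ is affine in $(t,s)$, the mapping $P$ sends each segment $[z_1,z_2]$ into $[P(z_1),P(z_2)]$. Hence $F\circ P$ is properly $S$-quasiconcave and $W$ is quasiconcave. Also, $W$ is locally $1/2$-Hölder in the interior of $D$.

For $z,z'\in D$ we write $z\preceq z'$ when $F(P(z))\preceq F(P(z'))$, and similarly for $\sim$. Proper $S$-quasiconcavity gives

$$z\in[z_1,z_2],\quad W(z_2)>W(z)\quad\Longrightarrow\quad z_1\preceq z. \tag{4}$$

Let $J=(\max_{[p,q]}w,\ w(o))$. For $c\in J$, the set $\{W>c\}$ is convex and relatively open. We have $W(t,1)<c$, and $W(t,s)\to w(o)>c$ as $s\to\infty$. Therefore

$$\{W>c\}=\{(t,s)\in D:\ s>\phi_c(t)\},$$

where $\phi_c:[0,1]\to(1,\infty)$ is convex and $W(t,\phi_c(t))=c$. The equivalence $\phi_c(t)<s\iff W(t,s)>c$ shows that $(t,c)\mapsto\phi_c(t)$ is upper semicontinuous. It also shows that $\phi_c(t)$ is nondecreasing and right-continuous in $c$.

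Applying (4) on a vertical line, we obtain

$$(t,s)\preceq(t,s')\qquad\text{for }1\le s\le s'\le\phi_c(t). \tag{5}$$

In particular, $W(t,\cdot)$ is nondecreasing on $[1,\phi_c(t)]$.

**Step 2. An estimate along a level curve.** Fix $c\in J$ and $k\ge1$. Put $\phi=\phi_c$ and

$$g(t)=\chi_k\big(F(P(t,\phi(t)))\big),\qquad 0<t<1 .$$

Let $\mu$ be the nonnegative measure $\phi''$ on $(0,1)$, so that $\mu([t,t'])=\phi'_+(t')-\phi'_-(t)$ for $t\le t'$. For $t\ne t'$, let

$$\beta=\beta(t,t')=|t-t'|\,\mu\big([\min\{t,t'\},\max\{t,t'\}]\big).$$

Fix a compact interval $I\subset(0,1)$ and a number $s_0$ with $1<s_0<\min_I\phi$. Let $L$ be a $1/2$-Hölder constant of $W$ on $I\times[s_0,\max_I\phi]$. Consider distinct $t,t'\in I$ with $|t-t'|\,\mu(I)<\min_I\phi-s_0$. Then $\phi(t)-\beta>s_0$, and we claim that

$$(t,\phi(t)-\beta)\preceq(t',\phi(t')). \tag{6}$$

Suppose that $t<t'$; the other case is symmetric. For small $\varepsilon>0$, the line through $z_1=(t,\phi(t)-\beta-\varepsilon)$ and $z=(t',\phi(t'))$ has slope strictly greater than

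$$\frac{\phi(t')-\phi(t)}{t'-t}+\mu([t,t'])\ \ge\ \phi'_-(t)+\mu([t,t'])=\phi'_+(t').$$

Immediately beyond $z$, this line therefore enters $\{W>c\}$. By (4), $z_1\preceq z$. Letting $\varepsilon\to0$ proves (6).

By (6), $g(t')\ge\chi_k(F(P(t,\phi(t)-\beta)))$. Together with (5) and Lemma 2.3 (iii), this gives

$$g(t)-g(t')\ \le\ c-W(t,\phi(t)-\beta)\ \le\ L\sqrt\beta . \tag{7}$$

Interchanging $t$ and $t'$, we get $|g(t)-g(t')|\le L\sqrt\beta$.

Let $I_j=[t_j,t_j']\subset I$ be finitely many nondegenerate intervals with disjoint interiors and small total length. No point lies in more than two of them. By the Cauchy–Schwarz inequality,

$$\sum_j|g(t_j')-g(t_j)|\le L\sum_j\sqrt{|I_j|\,\mu(I_j)}\le L\sqrt{2\mu(I)}\,\Big(\sum_j|I_j|\Big)^{1/2}.$$

Thus $g$ is locally absolutely continuous on $(0,1)$.

**Step 3. Constancy on almost every level curve.** Consider the set

$$\mathcal E=\Big\{(t,c)\in(0,1)\times J:\ \liminf_{\delta\downarrow0}\frac{c-W(t,\phi_c(t)-\delta)}{\sqrt\delta}>0\Big\}.$$

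It is a Borel set, since $\phi_c(t)$ is Borel in $(t,c)$ and the lower limit may be taken over rational $\delta$.

Fix $t\in(0,1)$ and $[c_0,c_1]\subset J$. Apply Lemma 2.5 to $W(t,\cdot)$ on an interval $[a,\phi_{c_1}(t)]$ with $1<a<\phi_{c_0}(t)$. As $W(t,\phi_c(t))=c$, the set of $c\in[c_0,c_1]$ with $(t,c)\in\mathcal E$ is null. By Fubini's theorem, for almost every $c\in J$ we have $(t,c)\notin\mathcal E$ for almost every $t$.

Fix such a $c$ and any $k$, and use the notation of Step 2. Almost every $t\in(0,1)$ has the following three properties:

- $(t,c)\notin\mathcal E$;
- $g'(t)$ exists;
- for some $M>0$, $\mu([t-h,t+h])\le Mh$ for all small $h>0$.

Suppose that $g'(t)\ne0$ at such a point. For all small $h>0$, one of the points $t'=t\pm h$ satisfies $g(t)-g(t')\ge\frac12|g'(t)|h$. Since $\beta(t,t')\le Mh^2$, (7) and (5) imply

$$c-W(t,\phi(t)-Mh^2)\ \ge\ \tfrac12|g'(t)|\,h\qquad\text{for all small }h>0 .$$

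This means that $(t,c)\in\mathcal E$, a contradiction. Hence $g'=0$ almost everywhere, and $g$ is constant by Step 2. Since $k$ is arbitrary, Lemma 2.3 (ii) gives

$$(t,\phi_c(t))\sim(t',\phi_c(t'))\qquad\text{for all }t,t'\in(0,1). \tag{8}$$

**Step 4. Conclusion.** By right-continuity in $c$, (8) holds for every $c\in J$. Take $c=w(p')$. The function $\phi_c$ is convex and bounded, so it has finite limits at $0$ and $1$. The points $z_0=(0,\phi_c(0+))$ and $z_1=(1,\phi_c(1-))$ satisfy $z_0\sim z_1$ and $W(z_0)=W(z_1)=c$.

Two points of the same vertical line at which $W=c$ are comparable by (5). They are therefore equivalent by Lemma 2.3 (iii). Since $p'=P(0,s)$ and $q'=P(1,s')$ for some $s,s'\ge1$, we obtain

$$F(p')\sim F(P(z_0))\sim F(P(z_1))\sim F(q').$$

□

We can now prove the main theorem.

**Theorem 4.2.** Let $X_0$ be a nonempty convex subset of $X$, and let $F:X_0\to2^V$. Assume that

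(i) $F$ is continuous, and $F(X_0)$ is separable (this is automatic if $X_0$ is compact or $V$ is separable);

(ii) $F$ is $1/2$-Hölder on triangles, or $F$ is $S$-concave.

Then the following statements are equivalent:

(a) $F$ has the strong Ky Fan property;

(b) $F$ is properly $S$-quasiconcave;

(c) there is a continuous quasiconcave function $w:X_0\to\mathbb R$ such that

$$x\le_w y\quad\Longrightarrow\quad F(x)\subset F(y)-S. \tag{9}$$

*Proof.* The equivalence of (a) and (b) is Theorem 3.3.

(c)⇒(b). If $x\in[x_1,x_2]$, then $x_1\le_w x$ or $x_2\le_w x$ by (3). Now apply (9).

(b)⇒(c). Take $Z=F(X_0)$ and $w=\chi\circ F$. This function is continuous and quasiconcave by Lemma 2.4. It is also $1/2$-Hölder on triangles. In the first case of (ii), this follows from Lemma 2.3 (i). In the second, $w$ is concave by Lemma 2.3 (iv), and a finite concave function on an open planar triangle is locally Lipschitz.

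Let $x\le_w y$. If $y$ maximizes $w$ on $X_0$, Lemma 2.4 gives $F(x)\preceq F(y)$. Otherwise, choose $o\in X_0$ with $w(o)>w(y)$, and let $c\in(w(y),w(o))$.

Every point of the relatively open set $U=\{w<c\}$ has a star-shaped relative neighborhood in $U$, because $X$ has a base of balanced neighborhoods of zero. Hence any two points in the same component of $U$ can be joined by a polygonal path in $U$. Let $x=p_0,p_1,\dots,p_n=y$ be the vertices of such a path. Choose $p_i'\in[p_i,o]$ with $w(p_i')=c$. By Lemma 4.1,

$$F(p_0')\sim F(p_1')\sim\dots\sim F(p_n').$$

Since $w(o)>w(p_0')$, proper $S$-quasiconcavity gives $F(x)\preceq F(p_0')$. Thus, for each $c\in(w(y),w(o))$, there is $y_c\in[y,o]$ with $w(y_c)=c$ and $F(x)\preceq F(y_c)$.

Let $y^*\in[y,o]$ be a cluster point of $y_c$ as $c\downarrow w(y)$. Then $w(y^*)=w(y)$ and $F(x)\preceq F(y^*)$. Since $w(o)>w(y^*)$, we also have $F(y)\preceq F(y^*)$. Lemma 2.3 (iii) gives $F(y^*)\sim F(y)$, and so $F(x)\preceq F(y)$. □

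**Corollary 4.3.** Suppose that $F$ and $w$ satisfy statement (c) of Theorem 4.2.

(i) If $x_0\in\operatorname{int}X_0$ is not an ideal maximizer of $F$, then $x_0$ has a neighborhood $N$ such that
$$x,y\in N,\quad w(x)\le w(y)\quad\Longrightarrow\quad F(x)\preceq F(y).$$
Thus, on $N$, the set $F(x)-S$ is a nondecreasing function of the number $w(x)$.

(ii) If $X_0=X$, then among any three values of $F$ two are comparable. Moreover, either all values are comparable, or $F(\cdot)-S$ is constant on some closed hyperplane.

*Proof.* (i) By (9), $x_0$ does not maximize $w$. Choose $o$ with $w(o)>w(x_0)$. Moving $o$ slightly towards $x_0$, we may assume that $o\in\operatorname{int}X_0$. Write $x_0=lo+(1-l)z$ with $z\in X_0$ and $0<l<1$.

For $x$ near $x_0$, the point $o_x=o+(x-x_0)/l$ lies in $X_0$ and satisfies $w(o_x)>w(x)$ and $x\in[z,o_x]$. By (3), $z\le_w x$. The assertion follows from (2) and (9).

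(ii) For each $x$, the set $\{w>w(x)\}$ is open and convex and does not contain $x$. If it is nonempty, choose a closed half-space $H_x\ni x$ disjoint from it. Otherwise, put $H_x=X$. Every $z\in H_x$ satisfies $z\le_w x$. By (2), $F(x)$ and $F(y)$ are comparable whenever $H_x\cap H_y\ne\emptyset$. Disjoint half-spaces have opposite normal directions, so three half-spaces cannot be pairwise disjoint. This proves the first assertion.

Suppose that $F(x)$ and $F(y)$ are incomparable, with $w(x)\le w(y)$. Then $H_x=\{\ell\le a\}$ and $H_y=\{\ell\ge b\}$ for some nonzero continuous linear functional $\ell$ and some $a<b$.

Let $z\in y+\ker\ell$. Then $z\in H_y$, so $z\le_w y$. The set $H_z$ cannot meet $H_x$. Otherwise $H_x\cup H_z\cup H_y$ would be a connected subset of $\{w\le w(y)\}$, which would give $x\le_w y$. Thus $H_z$ has the form $\{\ell\ge b'\}$. It therefore contains $y$, so $y\le_w z$. By (9), $F(z)\sim F(y)$. □

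The next example shows that the tree cannot in general be replaced by an interval.

**Example 4.4.** Let $X_0=\{x\in\mathbb R^m_+:\sum x_i=1\}$, $V=\mathbb R^m$, $S=\mathbb R^m_+$, and

$$f_i(x)=-\max\{x_i-\tfrac12,0\},\qquad w=f_1+\dots+f_m .$$

The mapping $f$ is Lipschitz and $S$-concave. For $-\frac12\le c<0$, the components of $\{w\le c\}$ are the $m$ sets $\{x\in X_0:x_i\ge\frac12-c\}$. On the $i$-th of them, $f=we_i$, where $e_i$ is the $i$-th unit vector. Hence (9) holds. The tree is a star with $m$ branches, and the values at the $m$ vertices of $X_0$ are pairwise incomparable.

**Remark 4.5.** Theorems 4.4 and 4.5 of [19] assume that each $F(x,\cdot)$ is properly $S$-quasiconcave. If $V$ is normed and these sections are $1/2$-Hölder on triangles or $S$-concave, Theorem 4.2 describes all of them. By Remark 3.4, no other hypothesis that is preserved by affine substitutions yields (1) for a larger class.

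A real function $u$ is *strictly quasiconcave* if $u(z)>\min\{u(x),u(y)\}$ whenever $z$ lies strictly between distinct points $x$ and $y$.

**Corollary 4.6.** Let $n\ge2$, and let $u,v:\mathbb R^n\to\mathbb R$ be strictly quasiconcave and locally $1/2$-Hölder. If $u$ and $v$ have the same maximizer on every segment, then $v$ is a strictly increasing function of $u$.

*Proof.* By (3), the mapping $(u,v)$ is properly $\mathbb R^2_+$-quasiconcave. It is constant on no line. By Theorem 4.2 and Corollary 4.3 (ii), its values are totally ordered.

Suppose that $v(x)<v(y)$ and $u(x)\ge u(y)$. By strict quasiconcavity, there are points $y'$ arbitrarily close to $y$ with $u(y')<u(y)$. For such $y'$ close enough to $y$, the values at $x$ and $y'$ are incomparable, a contradiction. Hence $v(x)<v(y)$ implies $u(x)<u(y)$. The converse follows by symmetry. □

## 5. Sharpness of the Hölder exponent

We construct $m$ families of convex hypersurfaces that cross one another but are tangent wherever they meet.

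**Theorem 5.1.** Let $m\ge2$ and $0<\alpha<1/2$. There is a locally $\alpha$-Hölder mapping $f:\mathbb R^m\to\mathbb R^m$ with the following properties:

(i) $f$ is properly $\mathbb R^m_+$-quasiconcave, and hence has the strong Ky Fan property;

(ii) $f_1,\dots,f_m$ are strictly quasiconcave and have the same maximizer on every nonempty compact convex set;

(iii) for some $z_0\in\mathbb R^m$, $f$ maps every neighborhood of $z_0$ onto a neighborhood of $f(z_0)$.

*Proof.* **Step 1. A Cantor function.** Choose an integer $b\ge2$ and $\varepsilon>0$ such that, with $\lambda=2mb$ and $d=\log b/\log\lambda$,

$$\frac d{2+\varepsilon}\ge\alpha .$$

This is possible because $d\to1$ as $b\to\infty$. Let

$$C=\Big\{\sum_{j\ge1}c_j\lambda^{-j}:\ c_j\in\{0,\dots,b-1\}\Big\}.$$

Since $\max C=(b-1)/(\lambda-1)\le1/(2m)$, we have

$$\lambda^kC\subset\mathbb Z+[0,\tfrac1{2m}]\qquad(k\ge0). \tag{10}$$

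Give $C$ the probability measure under which the digits are independent and uniform, and let $\psi:\mathbb R\to[0,1]$ be its distribution function. An interval of length $\lambda^{-k}$ has measure at most $2b^{-k}$, so $\psi$ is $d$-Hölder. It is locally constant outside $C$. Thus, for each $a\in[0,1)$,

$$\{\psi>a\}=(\beta,\infty)\quad\text{for some }\beta\in C. \tag{11}$$

**Step 2. A height function.** Let $\theta\ge0$ be a smooth $1$-periodic function whose zero set is $\mathbb Z+[0,\frac1{2m}]$. For $\xi\in\mathbb R^{m-1}$ and $s\in\mathbb R$, define

$$\rho(\xi,s)=\frac{\prod_{i<m}\theta(s+\xi_i)}{\int_0^1\prod_{i<m}\theta(r+\xi_i)\,dr},\qquad R(\xi,s)=\int_0^s\rho(\xi,r)\,dr .$$

The denominator is positive, since its integrand vanishes on a set of measure less than $1/2$. The function $R$ is smooth and nondecreasing in $s$, and $R(\xi,s)-s$ is $\mathbb Z^m$-periodic. Hence $|R(\xi,s)|\le|s|+1$, and the first and second derivatives of $R$ are bounded. Put

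$$Y(\xi,s)=\sum_{k\ge0}\lambda^{-(2+\varepsilon)k}R(\lambda^k\xi,\lambda^ks).$$

The series converges locally uniformly, and the series of its first and second derivatives converge uniformly. Thus $Y\in C^2$, its first derivatives are bounded, and $\|D^2Y\|\le M$ in operator norm for some $M$. By (10),

$$\partial_sY(\xi,s)=0\qquad\text{whenever }s+\xi_i\in C\text{ for some }i<m. \tag{12}$$

Given $0<h\le1$, choose $k\ge0$ with $\lambda^{-k}\le h<\lambda^{1-k}$. All terms of the series are nondecreasing in $s$. Keeping only the $k$-th term, and using $R(\xi,s+1)=R(\xi,s)+1$, we obtain

$$Y(\xi,s+h)-Y(\xi,s)\ge\lambda^{-(2+\varepsilon)k}\ge(h/\lambda)^{2+\varepsilon}. \tag{13}$$

Let

$$H(\xi,s)=Y(\xi,s)+(M+1)|\xi|^2 .$$

By (13), $H(\xi,\cdot)$ is an increasing homeomorphism of $\mathbb R$. Define $\sigma:\mathbb R^{m-1}\times\mathbb R\to\mathbb R$ by $H(\xi,\sigma(\xi,\eta))=\eta$.

Let $(\xi,\eta)$ and $(\xi',\eta')$ lie in a bounded set, and put $s=\sigma(\xi,\eta)$ and $s'=\sigma(\xi',\eta')$. For a constant $L$ depending only on that set,

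$$|H(\xi,s)-H(\xi,s')|\le|\eta-\eta'|+|H(\xi',s')-H(\xi,s')|\le|\eta-\eta'|+L|\xi-\xi'| .$$

With (13), this shows that $\sigma$ is locally $\frac1{2+\varepsilon}$-Hölder. Consequently, the mapping

$$g(\xi,\eta)=\big(\psi(\sigma+\xi_1),\ \dots,\ \psi(\sigma+\xi_{m-1}),\ \sigma\big),\qquad\sigma=\sigma(\xi,\eta),$$

is locally $\alpha$-Hölder.

**Step 3. The mapping $g$ is properly $\mathbb R^m_+$-quasiconcave.** Let $a\in[0,1]^{m-1}\times\mathbb R$, and put

$$U_a=\{z\in\mathbb R^m:\ g(z)\notin a-\mathbb R^m_+\}.$$

For each $i<m$ with $a_i<1$, let $\beta_i\in C$ correspond to $a_i$ as in (11). Define

$$\tau(\xi)=\min\big(\{a_m\}\cup\{\beta_i-\xi_i:\ i<m,\ a_i<1\}\big).$$

Then

$$U_a=\{(\xi,\eta):\sigma(\xi,\eta)>\tau(\xi)\}=\{(\xi,\eta):\eta>H(\xi,\tau(\xi))\}.$$

We show that $\xi\mapsto H(\xi,\tau(\xi))$ is convex. Consider a line $\xi(t)=\xi^0+te$ with $|e|=1$, and let $h(t)=H(\xi(t),\tau(\xi(t)))$. The function $\tau(\xi(t))$ is piecewise affine, with finitely many pieces and with slopes of absolute value at most $1$. On each piece,

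$$h''\ge-2M+2(M+1)=2 .$$

At a break point, at least two terms in the definition of $\tau$ attain the minimum. Hence $\tau(\xi)+\xi_i\in C$ there for some $i<m$. By (12), $\partial_sH=0$ at this point, so the jump in the slope of $\tau$ causes no jump in $h'$. Thus $h$ is $C^1$ and convex, and $U_a$ is convex.

Now let $z\in[z_1,z_2]$ and take $a=g(z)$. Since $z\notin U_a$, at least one of $z_1,z_2$ lies outside $U_a$. This is proper $\mathbb R^m_+$-quasiconcavity.

**Step 4. The mapping $f$.** Put

$$f=(g_1+\sigma,\ \dots,\ g_{m-1}+\sigma,\ \sigma).$$

It is the composition of $g$ with an order-preserving linear isomorphism. Hence it is locally $\alpha$-Hölder, (i) holds, and each $f_i$ is quasiconcave.

Each level set of $\sigma$ is the graph of a strictly convex function $H(\cdot,s)$. So $\sigma$ is constant on no nondegenerate segment. Suppose that some $f_i$ is constant on a nondegenerate segment $[z_1,z_2]$. Each $z$ in the segment satisfies $g(z)\in g(z_j)+\mathbb R^m_+$ for some $j\in\{1,2\}$, and the equality $f_i(z)=f_i(z_j)$ then forces $\sigma(z)=\sigma(z_j)$. By continuity, $\sigma$ is constant on the segment, which is impossible.

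A quasiconcave function that is constant on no nondegenerate segment is strictly quasiconcave. Indeed, if its value at an interior point of a segment equals the smaller endpoint value, (3) makes it constant on one of the two subsegments. Thus each $f_i$ is strictly quasiconcave, and it has a unique maximizer on every nonempty compact convex set. By Lemma 2.4, $f$ has an ideal maximizer on that set, so these maximizers coincide. This proves (ii).

Finally, the mapping

$$\Lambda(\xi,\eta)=(\sigma+\xi_1,\ \dots,\ \sigma+\xi_{m-1},\ \sigma)$$

is a homeomorphism of $\mathbb R^m$. Only countably many values of $\psi$ are taken more than once, so there is $s_0$ with $\psi^{-1}(\psi(s_0))=\{s_0\}$. The function $\psi$ maps neighborhoods of $s_0$ onto neighborhoods of $\psi(s_0)$. Hence (iii) holds at $z_0=\Lambda^{-1}(s_0,\dots,s_0)$. □

**Corollary 5.2.** Let $m\ge2$ and $0<\alpha<1/2$, and let $S\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior. There is an $\alpha$-Hölder mapping from a closed ball of $\mathbb R^m$ into $\mathbb R^m$ that satisfies statements (a) and (b) of Theorem 4.2, but not (c). Corollary 4.6 also fails, in every dimension $n\ge2$, if $1/2$ is replaced by $\alpha$.

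*Proof.* Choose a linear isomorphism $T$ with $T(\mathbb R^m_+)\subset S$, and restrict $T\circ f$ to a closed ball centered at $z_0$. This mapping is $\alpha$-Hölder and properly $S$-quasiconcave, so it satisfies (a) and (b).

By Theorem 5.1 (iii), $z_0$ is not an ideal maximizer, and the image of each of its neighborhoods has nonempty interior. Such an image is not totally ordered, because $S\cup(-S)\ne\mathbb R^m$ by the connectedness of the unit sphere. By Corollary 4.3 (i), statement (c) fails.

For the last assertion, take $m=n$, $u=f_1$ and $v=f_m$. These functions are strictly quasiconcave and have the same maximizer on every segment. The range of $(u,v)$ has nonempty interior, so $v$ is not a function of $u$. □

**Remark 5.3.** For a continuous single-valued $F$ with $V=\mathbb R$ and $S=\mathbb R_+$, statement (c) of Theorem 4.2 is ordinary quasiconcavity, with $w=F$, and (1) is Fan's inequality. The threshold $1/2$ therefore has no counterpart in the scalar theory.
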